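\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short convergence proof for the method of ellipcenters
with relaxation or momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\textbf{Abstract.}
The method of ellipcenters (ME) minimizes a strongly convex quadratic through a
sequence of exact searches over planes. Behling, Guigues, and Oviedo recently
added relaxation (RelaxME) and momentum (MomME) to it. They obtained explicit
linear rates, and showed that one iteration suffices if the Hessian has at most
two distinct eigenvalues. We derive these results, with the same constants,
from a single observation: in the scalar product defined by the Hessian, a
fixed gradient step shortens every vector, yet it preserves the scalar product
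of the errors before and after an ME step. The rate and the finite termination
then take one line each. No Chebyshev polynomial, Kantorovich inequality, or
theory of conjugate gradients is needed.

\section{Introduction}

We give a short proof of the convergence theorems of \cite{BGO} for the Method
of Ellipcenters (ME) and its variants RelaxME and MomME. The problem under
study is
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n} f(x):=\frac12x^TAx-b^Tx+c,
\end{equation}
with $A$ symmetric positive definite. Its solution is written $x_*$. The
eigenvalues of $A$ are $0<\lambda_1\le\dots\le\lambda_n$, and we set
\begin{equation}\label{constants}
\kappa=\frac{\lambda_n}{\lambda_1},\qquad
\rho=\frac{\kappa-1}{\kappa+1},\qquad
\tau=\frac{\rho^2}{2-\rho^2}=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1},
\end{equation}
so that $0\le\tau\le\rho^2<1$.

Let us first recall how ME works. From a non-stationary point $x_k$, it follows
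the negative gradient until it meets the level set of $x_k$ again, at a point
$y_k$. The gradients at $x_k$ and $y_k$ generally determine a plane through
$x_k$, which cuts this level set along an ellipse. The method moves to the
center of the ellipse, which is the minimizer of $f$ on the plane.

ME was introduced in \cite{ME}, where the gap $f(x_k)-f(x_*)$ was shown to
decrease at rate $\rho^2$. Extensions to non-quadratic objectives appear in
\cite{MEstrong,BC}. The main result of Behling, Guigues, and Oviedo
\cite[Theorems 2.8, 3.1, and 4.1]{BGO} has three parts:
\begin{description}
\item[(a)] RelaxME with parameter $\theta\in(0,1]$ has rate
$(1-\theta)^2+\theta(2-\theta)\tau^2$;
\item[(b)] MomME has rate $\tau^2$;
\item[(c)] ME, RelaxME, and MomME need at most one iteration if $A$ has at
most two distinct eigenvalues.
\end{description}

The proof in \cite{BGO} represents the points of the plane by polynomials in
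$A$, and compares the ME point with the point given by a shifted and normalized
Chebyshev polynomial. Relaxation is handled by a second argument, based on
conjugacy. Part (c) is handled by a third one, based on an annihilating
polynomial and a discussion of eigenspaces. Bello-Cruz \cite{BC} points out
that, for \eqref{problem}, ME is the conjugate gradient method \cite{HS}
restarted every two steps, which Forsythe studied in \cite{Forsythe}. This
gives the most compact treatment of the ME step that we know
\cite[Section 5]{BC}. It bounds the error by a minimax problem over polynomials
of degree two, whose value is estimated with the Chebyshev polynomial and
vanishes in the case (c). There are also analyses of conjugate gradients that
use a potential or a duality gap instead of polynomials \cite{DO,KV}. These are
longer, and they aim at the accelerated order of convergence rather than at the
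constant $\tau$.

Our contribution is a proof of (a), (b), and (c) in which no comparison point
has to be found and no polynomial approximation problem appears. Let $e$ and
$\tilde e$ be the errors before and after an ME step, and let
$G=I-2A/(\lambda_1+\lambda_n)$ be the iteration matrix of the gradient method
with the classical fixed step. The optimality conditions on the plane give
\[
\langle Ge,G\tilde e\rangle_A=\langle e,\tilde e\rangle_A=\|\tilde e\|_A^2 .
\]
By the second equality, the ratio $q=\|\tilde e\|_A/\|e\|_A$ is the cosine of
the angle between the two errors. By the first, this cosine must be small,
since a contraction cannot preserve the scalar product of two nearly parallel
vectors. Applying $G$ to the bisector of the angle gives
$4q\le\rho^2(2+2q)$, which is $q\le\tau$. The same identity also settles
relaxation and finite termination.

The ingredients have precedents. De Klerk, Glineur, and Taylor \cite{dKGT}
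analyze exact line search through its orthogonality relations alone, and
Knyazev and Lashuk \cite{KL} express error ratios through angles. Evaluating a
quadratic form at the sum and the difference of two unit vectors is a familiar
way to prove Wielandt's inequality on angles (see \cite{BH,LS} for that
inequality), and we borrow this device. The relaxation scheme and its factor
$\theta(2-\theta)$ are those of Raydan and Svaiter \cite{RS} for steepest
descent. What we have not found elsewhere is the use of the identity above to
obtain (a), (b), and (c). Our proofs invoke none of the cited results.

Section \ref{sec:relax} establishes the identity and proves (a). Parts (b) and
(c) are deduced in Sections \ref{sec:mom} and \ref{sec:finite}.

\section*{Notation and terminology}

We write $\langle x,y\rangle=x^Ty$ and $\langle x,y\rangle_A=x^TAy$, with
associated norms $\|\cdot\|$ and $\|\cdot\|_A$. Since $Ax_*=b$, every
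$x\in\mathbb{R}^n$ satisfies
\begin{equation}\label{basic}
\nabla f(x)=A(x-x_*),\qquad f(x)-f(x_*)=\tfrac12\|x-x_*\|_A^2 .
\end{equation}
We say that $(x_k)$ \emph{converges to $x_*$ with rate $\eta\in[0,1)$} if, for
all $k\ge0$,
\[
f(x_k)-f(x_*)\le\eta^k\big(f(x_0)-f(x_*)\big)
\quad\text{and}\quad
\|x_k-x_*\|_A\le\sqrt{\eta^k}\,\|x_0-x_*\|_A .
\]
By \eqref{basic}, both inequalities hold as soon as
$\|x_{k+1}-x_*\|_A^2\le\eta\|x_k-x_*\|_A^2$ for every $k$.

\section{RelaxME}\label{sec:relax}

\subsection{Algorithm}

The three methods are built on the same step. Given a point $x_k$ with
$g_k=\nabla f(x_k)\ne0$, put
\[
t_k=\frac{2\|g_k\|^2}{g_k^TAg_k},\qquad y_k=x_k-t_kg_k,\qquad
r_k=\nabla f(y_k)=g_k-t_kAg_k .
\]
The \emph{ME point} $\tilde x_{k+1}$ is the minimizer of $f$ on
$x_k+\mathrm{span}\{g_k,r_k\}$ if $g_k$ and $r_k$ are linearly independent. It
is $\frac12(x_k+y_k)$ otherwise.

\medskip
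\noindent\textbf{Algorithm 1 (RelaxME \cite{BGO}).}
Choose $x_0\in\mathbb{R}^n$ and $\theta\in(0,1]$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $g_k=0$, stop. Otherwise compute $\tilde x_{k+1}$.
\item If $g_k$ and $r_k$ are linearly dependent, set $x_{k+1}=\tilde x_{k+1}$
and stop.
\item If $k=0$, set $x_1=\tilde x_1$. If $k\ge1$, set
\begin{equation}\label{relax}
x_{k+1}=(1-\theta)x_k+\theta\tilde x_{k+1}.
\end{equation}
\end{enumerate}

ME is the case $\theta=1$. Lemma \ref{lem:identity} shows that the algorithm
can stop only at $x_*$, and we then continue the sequence by $x_*$. The
pseudocodes in \cite{BGO} include a stopping tolerance, which merely truncates
the sequence. They also update the gradients by the same affine combinations as
the iterates, which is exact because $\nabla f$ is affine.

\subsection{Properties of the ME step}

Let $s=2/(\lambda_1+\lambda_n)$ and $G=I-sA$. Since $1-s\lambda_1=\rho$ and
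$1-s\lambda_n=-\rho$, the symmetric matrix $\rho^2A-GAG$ has eigenvalues
\begin{equation}\label{eigs}
\lambda_i\big(\rho^2-(1-s\lambda_i)^2\big)\ge0,\qquad i=1,\dots,n.
\end{equation}
This is the usual contraction property of a gradient step:
\begin{equation}\label{contraction}
\|Gz\|_A\le\rho\|z\|_A\qquad\text{for all }z\in\mathbb{R}^n .
\end{equation}

In the two lemmas below, $x_k$ is any point other than $x_*$, no matter how it
was generated. We write $e_k=x_k-x_*$ and $\tilde e_{k+1}=\tilde x_{k+1}-x_*$.
The first lemma is the identity announced in the introduction.

\begin{lemma}\label{lem:identity}
We have
\begin{equation}\label{identity}
\langle Ge_k,G\tilde e_{k+1}\rangle_A
=\langle e_k,\tilde e_{k+1}\rangle_A=\|\tilde e_{k+1}\|_A^2 .
\end{equation}
Moreover, $\tilde e_{k+1}=0$ if $g_k$ and $r_k$ are linearly dependent.
\end{lemma}

\begin{proof}
Let $\tilde g=\nabla f(\tilde x_{k+1})=A\tilde e_{k+1}$. In the dependent case,
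$\tilde g=\frac12(g_k+r_k)$ is a multiple of $g_k$, and it is orthogonal to
$g_k$ by the choice of $t_k$. Hence $\tilde g=0$, so $\tilde e_{k+1}=0$ and
\eqref{identity} is trivial.

In the independent case, optimality makes $\tilde g$ orthogonal to
$\mathrm{span}\{g_k,r_k\}$, which contains $g_k$, $Ag_k$, and
$x_k-\tilde x_{k+1}$. As $Ge_k=e_k-sg_k$ and
$G\tilde e_{k+1}=\tilde e_{k+1}-s\tilde g$, we get
\begin{align*}
\langle Ge_k,G\tilde e_{k+1}\rangle_A-\langle e_k,\tilde e_{k+1}\rangle_A
&=-2s\langle g_k,\tilde g\rangle+s^2\langle Ag_k,\tilde g\rangle=0,\\
\langle e_k,\tilde e_{k+1}\rangle_A-\|\tilde e_{k+1}\|_A^2
&=\langle x_k-\tilde x_{k+1},\tilde g\rangle=0.\qedhere
\end{align*}
\end{proof}

The second lemma turns this identity into a rate.

\begin{lemma}\label{lem:rate}
We have $\|\tilde e_{k+1}\|_A\le\tau\|e_k\|_A$.
\end{lemma}

\begin{proof}
We may assume $\tilde e_{k+1}\ne0$. Put $u=e_k/\|e_k\|_A$,
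$v=\tilde e_{k+1}/\|\tilde e_{k+1}\|_A$, and
$q=\|\tilde e_{k+1}\|_A/\|e_k\|_A$. Then \eqref{identity} reads
$\langle Gu,Gv\rangle_A=\langle u,v\rangle_A=q$, and \eqref{contraction} gives
\[
4q=\|G(u+v)\|_A^2-\|G(u-v)\|_A^2\le\rho^2\|u+v\|_A^2=\rho^2(2+2q).
\]
Therefore $q\le\rho^2/(2-\rho^2)=\tau$.
\end{proof}

\subsection{Convergence analysis}

We can now prove part (a).

\begin{theorem}\label{thm:relax}
For every $x_0\in\mathbb{R}^n$ and $\theta\in(0,1]$, the iterates of RelaxME
converge to $x_*$ with rate
\[
\hat\eta=(1-\theta)^2+\theta(2-\theta)
\frac{(\kappa-1)^4}{(\kappa^2+6\kappa+1)^2}.
\]
\end{theorem}

\begin{proof}
Note that $\hat\eta=\tau^2+(1-\theta)^2(1-\tau^2)$ lies in $[\tau^2,1)$. If
$x_{k+1}=\tilde x_{k+1}$, Lemma \ref{lem:rate} thus gives
$\|e_{k+1}\|_A^2\le\hat\eta\|e_k\|_A^2$. Otherwise
$e_{k+1}=(1-\theta)e_k+\theta\tilde e_{k+1}$. Expanding the square with
\eqref{identity} and applying Lemma \ref{lem:rate}, we find
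\[
\|e_{k+1}\|_A^2
=(1-\theta)^2\|e_k\|_A^2+\theta(2-\theta)\|\tilde e_{k+1}\|_A^2
\le\hat\eta\|e_k\|_A^2 .\qedhere
\]
\end{proof}

\begin{remark}
Theorems 2.5 and 2.7 of \cite{BGO} give the weaker rates
$\bar\eta=1-\theta+\theta\rho^4$ and $\eta^*=1-\theta+\theta\tau^2$. Both
follow from Theorem \ref{thm:relax}, because $\tau\le\rho^2$ and
\[
\eta^*-\hat\eta=\theta(1-\theta)(1-\tau^2)\ge0 .
\]
This also proves the strict inequality $\hat\eta<\eta^*$ of
\cite[Theorem 2.8]{BGO} for every $\theta\in(0,1)$. The value $\theta=1$ must
be excluded from that assertion, since both rates then equal $\tau^2$.
\end{remark}

\section{The method of ellipcenters with momentum}\label{sec:mom}

\subsection{Algorithm}

In the second variant, relaxation gives way to an exact search on the line
through $\tilde x_{k+1}$ and $x_{k-1}$.

\medskip
\noindent\textbf{Algorithm 2 (MomME \cite{BGO}).}
Run Algorithm 1 with \eqref{relax} replaced by
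\begin{equation}\label{momentum}
x_{k+1}=(1-\mu_k)\tilde x_{k+1}+\mu_kx_{k-1},
\end{equation}
where $\mu_k$ minimizes $f\big((1-\mu)\tilde x_{k+1}+\mu x_{k-1}\big)$ over
$\mu\in\mathbb{R}$.

\subsection{Convergence of MomME}

As in \cite{BGO}, part (b) follows from the bound for one ME step, since the
additional search cannot increase $f$.

\begin{theorem}\label{thm:mom}
For every $x_0\in\mathbb{R}^n$, the iterates of MomME converge to $x_*$ with
rate
\[
\tau^2=\frac{(\kappa-1)^4}{(\kappa^2+6\kappa+1)^2}.
\]
\end{theorem}

\begin{proof}
The value $\mu=0$ is allowed in the search, so every iteration satisfies
$f(x_{k+1})\le f(\tilde x_{k+1})$. By \eqref{basic} and Lemma \ref{lem:rate},
\[
\|e_{k+1}\|_A\le\|\tilde e_{k+1}\|_A\le\tau\|e_k\|_A .\qedhere
\]
\end{proof}

In particular, $\|\tilde e_{k+1}\|_A<\|e_{k-1}\|_A$ whenever \eqref{momentum}
is used. Hence $\tilde x_{k+1}\ne x_{k-1}$, and $\mu_k$ is unique.

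\section{Finite convergence of the three methods}\label{sec:finite}

Part (c) is what \eqref{identity} says when \eqref{contraction} is an equality
for all $z$.

\begin{theorem}\label{thm:finite}
If $A$ has at most two distinct eigenvalues, then ME, RelaxME, and MomME reach
$x_*$ in at most one iteration from every $x_0\in\mathbb{R}^n$.
\end{theorem}

\begin{proof}
Let $x_0\ne x_*$. Each $\lambda_i$ equals $\lambda_1$ or $\lambda_n$, so all
the eigenvalues \eqref{eigs} vanish and $GAG=\rho^2A$. By \eqref{identity},
\[
\|\tilde e_1\|_A^2=\langle Ge_0,G\tilde e_1\rangle_A
=\rho^2\langle e_0,\tilde e_1\rangle_A=\rho^2\|\tilde e_1\|_A^2 .
\]
Since $\rho<1$, we have $\tilde e_1=0$, and all three methods set
$x_1=\tilde x_1=x_*$.
\end{proof}

\end{document}
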